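# Sharp sample size conditions for almost sure convergence of directional direct search with variable number sample path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study directional direct search when each iteration draws a fresh sample of size $N_k$ and uses it at all poll points. The sample functions have uniformly Lipschitz gradients and bounded variance, the objective is bounded below, successful steps are expanded, and the forcing function is $ct^q$ with $q>1$. We prove that the whole sequence of true gradients tends to zero almost surely if $\sum_k N_k^{-q/(2q-2)}<\infty$. If $q=2$ and the objective satisfies a Łojasiewicz-type condition with finitely many critical values, a deterministic schedule with $(\log N_k)^2/\log k\to\infty$ suffices, so the sample size may grow more slowly than every power of $k$. Two planar examples, each with a specified poll set, show that neither condition can be weakened for nondecreasing deterministic schedules.

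*Keywords:* Sampling scheme; Variable number sample path; Directional direct search; Almost sure convergence

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^p}\ F(x):=\mathbb E[f(x,\xi)],\tag{1}$$

where only values of $f$ can be observed. In iteration $k$, a variable number sample path (VNSP) method replaces $F$ by an average of $N_k$ observations.

Hao, Zhang and Dong [9] combined this idea with directional direct search in their generalized directional direct search (GDDS) algorithm. Let $\Delta_k$ be the step-length. Their main convergence result [9, Theorem 1 and Proposition 4] states that the sample gradients are consistent, and that $\liminf_k\|\nabla F(x_k)\|=0$ almost surely if $N_k=\beta_k\Delta_k^{-2}\log k$ with $\beta_k\to\infty$.

This paper replaces the lower limit by a limit and determines how fast $N_k$ must grow. We keep the smoothness and variance assumptions of [9]. We require expansion factors bounded away from one and a forcing function $\rho(t)=ct^q$ with $q>1$. The sufficient decrease experiments of [9] use such a configuration, with $q=2$. We obtain two conditions for $\|\nabla F(x_k)\|\to0$ almost surely.

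1. For general objectives it suffices that
$$\sum_k N_k^{-r}<\infty,\qquad r:=\frac{q}{2(q-1)}.\tag{2}$$
For $q\le2$ the scheme of [9] satisfies (2), so its conclusion improves to a full limit.

2. Let $q=2$, and let $F$ satisfy the Łojasiewicz-type Assumption 3 below. It then suffices that $N_k\ge n_k$ for a nondecreasing deterministic sequence with
$$\frac{(\log n_k)^2}{\log k}\to\infty.\tag{3}$$
This is our main result. It admits $N_k=\lceil\exp((\log k)^{2/3})\rceil$, whereas the scheme of [9] forces $\sum_k1/N_k<\infty$.

For nondecreasing deterministic schedules, each condition is also necessary if convergence is required for all admissible problems and algorithm parameters. The counterexample for (3) has a strongly convex quadratic objective.

Section 2 discusses earlier work and Section 3 describes the algorithm. Section 4 states the convergence theorems, and Section 5 shows that their conditions are sharp. The proofs are collected in Appendix A.

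## 2. Literature review

Variable samples were combined with random search by Homem-de-Mello [10], and with coordinate search by Kim and Zhang [11] and Chen and Kelley [5]. The GDDS algorithm [9] is a sampled version of the generating set search of Kolda, Lewis and Torczon [12].

One line of work asks for estimates whose accuracy matches the step-length. With independent noise and a quadratic decrease test, this takes order $\Delta_k^{-4}$ observations [2,4,6]. The direct search result closest to ours is by Rinaldi, Vicente and Zeffiro [14]. With common random numbers, $q\in(1,2]$ and a moment of order $q/(q-1)$, they show that order $\Delta_k^{2-2q}$ observations suffice. They obtain $\sum_k\Delta_k^q<\infty$ and Clarke stationarity of certain limit points. A sample size of that order therefore satisfies (2), so the exponent $r$ is implicit in their work.

A second line concerns adaptive sampling in trust-region methods. With common random numbers, the derivative-free methods of Ha, Shashaani and Pasupathy [8] and of Dzahini, Shashaani and Cartis [7,16] use order $\Delta_k^{-2}$ observations, up to logarithms. Convergence of the whole gradient sequence is proved in [16]. Stratification lowers the exponent when the random input has additional structure [1]. A slowly growing deterministic schedule appears in [8] for a method that observes sample gradients and caps its radius. That paper relies on Bernstein-type concentration, which is not available under a variance bound alone.

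The derivative-free schemes in [1,2,4,6–9,14,16] tie $N_k$ to a negative power of the step-length. To our knowledge, convergence of this type of direct search under subpolynomial sample growth with only a variance bound is new, as are the two necessity results.

Some of our tools are borrowed. The merit function $F+\eta\Delta^q$ comes from [4,6,14]. The comparison of $\log\Delta_k$ with a random walk is due to Bandeira, Scheinberg and Vicente [3]. The proof of Theorem 1 combines these ideas. The proof of Theorem 2 needs a different argument, because the true values and step-lengths no longer satisfy an almost-supermartingale inequality with a known summable error.

## 3. Algorithm

### 3.1. Directional direct search

Fix $x_0\in\mathbb R^p$, $\Delta_0>0$, and $\rho(t)=ct^q$ with $c>0$ and $q>1$. The expansion and contraction factors satisfy

$$1<\phi\le\phi_k\le\bar\phi,\qquad 0<\theta\le\theta_k\le\bar\theta<1 .$$

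Each poll set $\mathcal D_k$ consists of at most $m$ unit vectors, and its cosine measure satisfies

$$\min_{\|v\|=1}\max_{d\in\mathcal D_k}v^\top d\ge\kappa>0.$$

The following is the algorithm of [9] without its stopping tolerance.

**Algorithm 1 (GDDS).** For $k=0,1,2,\dots$

- **Step 1.** Draw $\xi_{k,1},\dots,\xi_{k,N_k}$ and put $F_k(x)=N_k^{-1}\sum_{n=1}^{N_k}f(x,\xi_{k,n})$.
- **Step 2.** Call $d\in\mathcal D_k$ successful if $F_k(x_k+\Delta_kd)<F_k(x_k)-\rho(\Delta_k)$.
  - If a successful direction exists, choose one, $d_k$, and set $x_{k+1}=x_k+\Delta_kd_k$ and $\Delta_{k+1}=\phi_k\Delta_k$.
  - Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta_k\Delta_k$.
- **Step 3.** Choose $N_{k+1}\ge1$ and $\mathcal D_{k+1}$.

Any measurable rule may select $d_k$. All results, including the counterexamples, therefore hold for both complete and opportunistic polling.

### 3.2. Sampling scheme

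Let $\mathcal F_k$ be the history before Step 1 of iteration $k$. It determines $x_k,\Delta_k,\mathcal D_k$ and $N_k$. Given $\mathcal F_k$, the $\xi_{k,n}$ are independent copies of $\xi$. The size $N_k$ may be deterministic or may depend on the history.

The adaptive scheme of [9] is the case $\gamma_k=\beta_k\log k$ of the rule

$$N_{k+1}=N_k\ \text{ after a success},\qquad N_{k+1}\ge\gamma_{k+1}\Delta_{k+1}^{-2}\ \text{ after a failure},\tag{4}$$

where $\gamma_k\to\infty$.

## 4. Convergence analysis

**Assumption 1.** The variable $f(x,\xi)$ is integrable for each $x$. For almost every $\xi$, the function $f(\cdot,\xi)$ has an $M$-Lipschitz gradient.

**Assumption 2.** $\bar F:=\inf F>-\infty$ and $\sup_x\operatorname{var}f(x,\xi)\le\sigma^2$.

We take $M,\sigma>0$. Assumption 1 implies that $\nabla F=\mathbb E\nabla f(\cdot,\xi)$ is $M$-Lipschitz. Write

$$G_k=\|\nabla F(x_k)\|,\qquad Z_k=\max_{d\in\mathcal D_k}\frac{|(F_k-F)(x_k+\Delta_kd)-(F_k-F)(x_k)|}{\Delta_k}.$$

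The first lemma bounds the sampling error independently of the step-length.

**Lemma 1.** *Under Assumptions 1 and 2, with $s^2=4mM\sigma$,*

$$\mathbb E[Z_k^2\mid\mathcal F_k]\le\frac{s^2}{N_k},\qquad \mathbb E\big[\|\nabla F_k(x_k)-\nabla F(x_k)\|^2\mid\mathcal F_k\big]\le\frac{4pM\sigma}{N_k}.$$

The second bound gives the gradient consistency of [9, Theorem 1] whenever $N_k\to\infty$. Next define

$$\eta=\frac{c}{\bar\phi^q-\bar\theta^q},\qquad \nu=\eta(1-\bar\theta^q),\qquad \Phi_k=F(x_k)+\eta\Delta_k^q .$$

**Lemma 2.** *Under Assumption 1:*

*(i) $\Phi_{k+1}\le\Phi_k-\nu\Delta_k^q+\Delta_kZ_k$;*

*(ii) iteration $k$ is successful if $\kappa G_k>c\Delta_k^{q-1}+M\Delta_k/2+Z_k$.*

We also use two standard facts.

**Lemma 3.** *(i) (Robbins–Siegmund [15].) Let $V_k,a_k,b_k\ge0$ be adapted, with $\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-a_k+b_k$. Almost surely on $\{\sum b_k<\infty\}$, the sequence $V_k$ converges and $\sum a_k<\infty$.*

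*(ii) (Lévy.) Let $\mathcal A_k\in\mathcal F_k$, and let $\mathcal B_k\in\sigma(\bigcup_j\mathcal F_j)$ be decreasing. Suppose that $P(\mathcal B_k\mid\mathcal F_k)\ge1/2$ on $\mathcal A_k$ for all large $k$. Then $\{\mathcal A_k\text{ infinitely often}\}\subset\bigcap_k\mathcal B_k$ almost surely.*

The next proposition reduces convergence of the gradients to convergence of the step-lengths.

**Proposition 1.** *Under Assumptions 1 and 2, $G_k\to0$ almost surely on the event $\{N_k\to\infty,\ \Delta_k\to0\}$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold. Almost surely on the event (2), $\sum_k\Delta_k^q<\infty$, the values $F(x_k)$ converge, and*

$$\lim_{k\to\infty}\|\nabla F(x_k)\|=0.$$

**Corollary 1.** *Let Assumptions 1 and 2 hold and let $1<q\le2$. Under the scheme (4), condition (2) and the conclusions of Theorem 1 hold almost surely.*

Far fewer observations suffice when nearly stationary points have values close to a finite set.

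**Assumption 3.** There are a finite set $\mathcal V\subset\mathbb R$ and constants $C_{\mathcal V},g_0>0$ and $\alpha\in(0,1]$ such that

$$\operatorname{dist}(F(x),\mathcal V)\le C_{\mathcal V}\|\nabla F(x)\|^\alpha\quad\text{whenever }\|\nabla F(x)\|\le g_0 .$$

This assumption holds in each of the following cases.

- $F$ satisfies the Polyak–Łojasiewicz inequality.
- $F$ is convex with a nonempty bounded set of minimizers. Then $\{\|\nabla F\|\le g_0\}$ is bounded for small $g_0$, and $F(x)-\bar F\le\|\nabla F(x)\|\|x-x^*\|$ for a minimizer $x^*$.
- $F$ is real analytic and $\{\|\nabla F\|\le g_0\}$ is bounded for some $g_0>0$. This follows from the Łojasiewicz gradient inequality [13] and compactness.

**Theorem 2.** *Let Assumptions 1–3 hold and let $q=2$. Suppose that $N_k\ge n_k$, where $n_k\ge1$ is deterministic, nondecreasing and satisfies (3). Then, almost surely, $\Delta_k\to0$, the values $F(x_k)$ converge to an element of $\mathcal V$, and*

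$$\lim_{k\to\infty}\|\nabla F(x_k)\|=0.$$

The scale in (3) arises as follows. An inaccurate sample of size $N$ has probability at most a negative power of $N$. Near a critical value, it multiplies the excess of the merit function by at most a constant. Raising that excess from a negative power of $N$ to order one therefore takes order $\log N$ inaccurate samples. This has probability $\exp(-\Omega(\log^2N))$, and (3) makes these probabilities summable.

## 5. Study of two test problems

We now analyze two problems that show the conditions to be sharp. Throughout, $p=2$, $x=(y,z)$, the schedule $N_k$ is deterministic and nondecreasing, and $x_0,\Delta_0$ are arbitrary.

### 5.1. Ramp problem

Let

$$f(x,\xi)=g(y)+\sin(z+\xi),\qquad \xi\text{ uniform on }[0,2\pi].\tag{5}$$

The function $g$ will alternate long gentle ascents with short descents.

**Proposition 2.** *Let $\mathcal D_k\equiv\{(-1,0),(1/2,\pm\sqrt3/2)\}$, $\phi_k\equiv\phi$ and $\theta_k\equiv\theta$, with any $c>0$ and $q>1$. If $\sum_kN_k^{-r}=\infty$, there is $g:\mathbb R\to[0,1]$ such that (5) satisfies Assumptions 1 and 2 and*

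$$P(\limsup_kG_k>0)\ge1/2.$$

The noise in (5) is bounded, so lighter tails do not remove the need for (2).

### 5.2. Quadratic problem

Let

$$f(x,\xi)=\tfrac12(Ly-z)^2+\tfrac12z^2+T^2\sin(y/T+U).\tag{6}$$

Here $\xi=(T,U)$ has independent components, $U$ is uniform on $[0,2\pi]$, and $P(T>t)=t^{-5}$ for $t\ge1$. The objective is a strongly convex quadratic. Assumptions 1–3 hold with $M=L^2+3$, $\sigma^2=5/2$ and $\mathcal V=\{0\}$.

**Proposition 3.** *Let $\mathcal D_k\equiv\{\pm e_1,\pm e_2\}$, $\phi_k\equiv2$, $\theta_k\equiv1/2$ and $q=2$, with any $c>0$. If $\liminf_k(\log N_k)^2/\log k<\infty$, there is $L$ such that, for problem (6),*

$$\limsup_kG_k\ge1/12\quad\text{almost surely}.$$

### 5.3. Comparative analysis

The theorems and the two examples combine into the following characterization.

**Corollary 2.** *Let $N_k$ be deterministic and nondecreasing.*

*(i) For a given $q>1$, every instance of Algorithm 1 has $G_k\to0$ almost surely on every problem satisfying Assumptions 1 and 2 if and only if (2) holds.*

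*(ii) For $q=2$, every instance has $G_k\to0$ almost surely on every problem satisfying Assumptions 1–3 if and only if $(\log N_k)^2/\log k\to\infty$.*

Take $q=2$. The scheme of [9] has $\sum_k1/N_k<\infty$ by Corollary 1. By the Cauchy–Schwarz inequality, the number of observations it draws in $K$ iterations grows faster than $K^2$. Theorem 2 allows $K^{1+o(1)}$ observations. This comparison concerns the effort needed to guarantee convergence, not the cost of reaching a prescribed accuracy.

Theorem 2 does not rest on the estimates being eventually accurate. For problem (6), the error of the sample gradient exceeds $1$ with conditional probability at least $(2N_k)^{-5}/6$; see (12) below. With $N_k=\lceil\exp((\log k)^{2/3})\rceil$, this error exceeds $1$ infinitely often almost surely. The true gradients nevertheless converge to zero.

## 6. Conclusion

For GDDS with step expansion and a power forcing function, we have strengthened subsequential stationarity to convergence of the whole gradient sequence. Among nondecreasing deterministic schedules, (2) is the exact worst-case condition. For quadratic forcing under Assumption 3, the exact condition is (3).

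The analysis does not cover $\phi_k=1$, other forcing functions, or samples accumulated across iterations. It also leaves open whether a condition weaker than (2) suffices for symmetric poll sets with complete polling.

## Appendix A. Proofs

Notation introduced within a subsection is local to it.

### A.1. Lemmas 1–3 and Proposition 1

**Proof of Lemma 1.** The function $e=f(\cdot,\xi)-F$ has mean zero and a $2M$-Lipschitz gradient. For a unit vector $d$ and $t>0$, Taylor's formula gives

$$|d^\top\nabla e(x)|\le\frac{|e(x+td)-e(x-td)|}{2t}+Mt .$$

The $L^2$ norm of the left side is thus at most $\sigma/t+Mt$. Choosing $t=\sqrt{\sigma/M}$ gives the bound $2\sqrt{M\sigma}$.

A difference quotient of $e$ is an average of directional derivatives, so it obeys the same bound. Averaging $N_k$ independent centered copies divides second moments by $N_k$. Summing over the poll directions gives the first claim, and summing over the coordinates gives the second. ∎

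**Proof of Lemma 2.** On success, $F(x_{k+1})\le F(x_k)-c\Delta_k^q+\Delta_kZ_k$, and $-c+\eta(\bar\phi^q-1)=-\nu$. On failure, $\Phi_{k+1}\le\Phi_k-\nu\Delta_k^q$. This proves (i).

For (ii), choose $d\in\mathcal D_k$ with $d^\top\nabla F(x_k)\le-\kappa G_k$. Then

$$F_k(x_k+\Delta_kd)-F_k(x_k)\le\Delta_k(-\kappa G_k+M\Delta_k/2+Z_k)<-c\Delta_k^q.\qquad∎$$

**Proof of Lemma 3(ii).** Fix $l$. For large $k\ge l$ we have $P(\mathcal B_l\mid\mathcal F_k)\ge1/2$ on $\mathcal A_k$. By Lévy's zero–one law, $P(\mathcal B_l\mid\mathcal F_k)\to\mathbf 1_{\mathcal B_l}$ almost surely. ∎

**Proof of Proposition 1.** Fix $\epsilon>0$. Choose $\pi\in(0,1)$ so small that

$$a:=(1-\pi)\phi+\pi\theta-1>0,\qquad (1-\pi)\log\phi+\pi\log\theta>0 .$$

Then choose $\delta>0$ and $n$ such that

$$c\delta^{q-1}+\frac{M\delta}{2}<\frac{\kappa\epsilon}2,\qquad \frac{M\bar\phi\delta}{a\epsilon}\le\frac12,\qquad \frac{4s^2}{n\kappa^2\epsilon^2}\le\pi .$$

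Call $j$ regular if $\Delta_j\le\delta$, $N_j\ge n$ and $G_j\ge\epsilon$. By Lemmas 1 and 2(ii), a regular iteration fails with conditional probability at most $\pi$. Hence $\mathbb E[\Delta_{j+1}-\Delta_j\mid\mathcal F_j]\ge a\Delta_j$ at regular indices, and $\log\Delta_j$ has a uniformly positive drift there.

Let $k$ be regular and let $\tau>k$ be the first nonregular index. The increments of $\log\Delta_j$ are bounded, so the martingale strong law gives $\tau<\infty$ almost surely. Optional stopping gives

$$\mathbb E\Big[\sum_{k\le j<\tau}\Delta_j\,\Big|\,\mathcal F_k\Big]\le\bar\phi\delta/a .$$

If $G_k\ge2\epsilon$ and $G_\tau<\epsilon$, this sum is at least $\epsilon/M$. By Markov's inequality, that has conditional probability at most $1/2$.

Consequently, on $\mathcal A_k=\{G_k\ge2\epsilon\}$, the event

$$\mathcal B_k=\{\Delta_j>\delta\text{ or }N_j<n\text{ for some }j\ge k\}$$

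has conditional probability at least $1/2$. This is immediate when $k$ is not regular. By Lemma 3(ii), $\mathcal A_k$ occurs only finitely often almost surely on $\{N_k\to\infty,\Delta_k\to0\}$. Let $\epsilon\downarrow0$ along a sequence. ∎

### A.2. Theorem 1 and Corollary 1

**Proof of Theorem 1.** By Lemmas 1 and 2(i),

$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k-\frac\nu2\Delta_k^q+b_k,\qquad b_k=\Big(\frac{s\Delta_k}{\sqrt{N_k}}-\frac\nu2\Delta_k^q\Big)_+ .\tag{7}$$

If $b_k>0$, then $\Delta_k^{q-1}<2s/(\nu\sqrt{N_k})$. Hence $b_k\le s(2s/\nu)^{1/(q-1)}N_k^{-r}$.

Apply Lemma 3(i) to $\Phi_k-\bar F$. On the event (2), $\Phi_k$ converges and $\sum_k\Delta_k^q<\infty$. Thus $\Delta_k\to0$ and $F(x_k)$ converges. Since (2) implies $N_k\to\infty$, Proposition 1 completes the proof. ∎

**Proof of Corollary 1.** Suppose that only finitely many iterations fail. Then $\Delta_k\to\infty$ and $b_k=0$ eventually. By (7) and Lemma 3(i), $\sum_k\Delta_k^q<\infty$ almost surely on this event, so the event is null.

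Thus infinitely many iterations fail. Successes increase $N_k\Delta_k^2$, so (4) gives $N_k\Delta_k^2\to\infty$.

If $b_k>0$, then $\Delta_k^{q-1}<2s/\nu$ and $N_k\Delta_k^2<(2s/\nu)^2\Delta_k^{4-2q}$. The last quantity is then bounded by a constant, because $q\le2$. Hence $b_k=0$ eventually, and $\sum_k\Delta_k^q<\infty$. Finally $2r\ge q$, so $N_k^{-r}\le\Delta_k^{2r}\le\Delta_k^q$ for large $k$. ∎

### A.3. Theorem 2

Here $q=2$, and $N_k\to\infty$ by (3). Put

$$\lambda=\nu/4,\qquad \zeta=\lambda\min\{1,(\phi-1)/2\},\qquad C_0=(c+M/2+\zeta)/\kappa .$$

For a scale $h>0$, call an index $j$ *resting* if $\Delta_j<h$ and $G_j<C_0h$, and *active* otherwise. Call it *noisy* if $Z_j>\zeta h$, and *quiet* otherwise. Define

$$\Psi_j=\Phi_j-\lambda h\min\{\Delta_j,\phi h\},\qquad W_j=\Delta_j\max\{\Delta_j,h\}.$$

Note that $\Phi_j-\lambda\phi h^2\le\Psi_j\le\Phi_j$. The correction term in $\Psi_j$ rewards the expansion of a very small step.

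**Lemma 4.** *At an active index,*

$$\Psi_{j+1}\le\Psi_j-\zeta W_j+X_j,\qquad X_j:=(2+\lambda/\zeta)\Delta_jZ_j\mathbf 1\{Z_j>\zeta h\}.$$

*Proof.* The correction term increases by at most $\lambda h\Delta_j$. By Lemma 2(i),

$$\Psi_{j+1}-\Psi_j\le-\nu\Delta_j^2+\Delta_jZ_j+\lambda h\Delta_j .$$

If $j$ is noisy, use $-\nu\Delta_j^2\le-\zeta W_j+\zeta h\Delta_j$ and $h<Z_j/\zeta$.

If $j$ is quiet and $\Delta_j\ge h$, use $\zeta+\lambda\le\nu/2$ and $\zeta\le\nu/2$.

If $j$ is quiet and $\Delta_j<h$, then $G_j\ge C_0h$. The iteration succeeds by Lemma 2(ii), so

$$\Psi_{j+1}-\Psi_j\le\zeta h\Delta_j-\lambda(\phi-1)h\Delta_j\le-\zeta W_j.\qquad∎$$

**Lemma 5.** *There is $h_*\in(0,1]$ with the following property. Let $k$ be a finite stopping time, and let $h\in(0,h_*]$ be $\mathcal F_k$-measurable with $N_j\ge h^{-6}$ for all $j\ge k$. Then the first resting index $\tau\ge k$ is almost surely finite. Moreover, on $\{\Phi_k\le\max\mathcal V+1\}$, with conditional probability at least $3/4$,*

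$$\Phi_\tau\le\Phi_k-\zeta\sum_{k\le j<\tau}W_j+C_1h^2,\qquad C_1:=1+\lambda\phi.\tag{8}$$

*Proof.* By Lemma 1, for a constant $C$,

$$\mathbb E[X_j\mid\mathcal F_j]\le(2+\lambda/\zeta)\frac{s^2\Delta_j}{\zeta hN_j}\le Ch^4W_j .$$

Take $Ch_*^4\le\zeta/2$. Lemma 4 and optional stopping give

$$\frac\zeta2\,\mathbb E\Big[\sum_{k\le j<\tau}W_j\,\Big|\,\mathcal F_k\Big]\le\Phi_k-\bar F+\lambda\phi h^2 .$$

On $\{\tau=\infty\}$ we would have $\Delta_j\to0$, and then $G_j\to0$ by Proposition 1. This would produce a resting index, so $\tau<\infty$ almost surely.

On $\{\Phi_k\le\max\mathcal V+1\}$, the two displays give $\mathbb E[\sum_{k\le j<\tau}X_j\mid\mathcal F_k]\le C'h^4$ for a constant $C'$. Decrease $h_*$ so that $C'h_*^2\le1/4$. Then $\sum_{k\le j<\tau}X_j\le h^2$ with conditional probability at least $3/4$. Summing Lemma 4 gives (8). ∎

**Proof of Theorem 2.** For $i\ge1$ set

$$h_i=e^{-i},\qquad \epsilon_i=h_i^{\alpha/2},\qquad k_i=i+\min\{k:n_k\ge h_i^{-6}\}.$$

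The $k_i$ increase strictly, and $N_j\ge h_i^{-6}$ for $j\ge k_i$. Condition (3) gives

$$\log k_i=o(i^2).\tag{9}$$

For $k\ge k_1$, let $i(k)$ be the largest $i$ with $k_i\le k$. By Assumption 3, for large $i$, every index $j$ that is resting at scale $h_i$ satisfies

$$\operatorname{dist}(\Phi_j,\mathcal V)\le C_{\mathcal V}(C_0h_i)^\alpha+\eta h_i^2\le\epsilon_i.\tag{10}$$

Call $v\in\mathcal V$ *recurrent* if, for infinitely many $i$, some $j\ge k_i$ satisfies $|\Phi_j-v|\le\epsilon_i$. By Lemma 5 and (10), a recurrent value exists almost surely.

Fix $v\in\mathcal V$, and let $\Omega_v$ be the event that $v$ is the smallest recurrent value. It suffices to prove the theorem on $\Omega_v$. Write $S_k=\max\{G_k,\Delta_k\}$.

*Step 1: the excess over $v$ controls the gradient and the step.* We find $\omega>0$ such that, almost surely on $\Omega_v$, only finitely many of the events

$$\mathcal A_k=\{\Phi_k\le v+1,\ \ \omega S_k^2>\Phi_k-v+2\epsilon_{i(k)}\}$$

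occur.

We have $\eta\Delta_k^2\le\Phi_k-\bar F$ and $G_k^2\le2M(\Phi_k-\bar F)$. Hence $S_k$ is bounded by a constant on $\{\Phi_k\le v+1\}$. Choose $C_2>\max\{1,C_0\}$ so large that $S_k/C_2\le h_*$ on that event and

$$\zeta\min\{C_2^2,\ (C_2-C_0)/M\}\ge C_1+1 .$$

Put $\omega=C_2^{-2}$. Work on $\mathcal A_k$ with $k$ large, and write $i=i(k)$ and $h=S_k/C_2$.

If $h>h_i$, apply Lemma 5 at scale $h$. There are two cases.

- If $\Delta_k=C_2h$, then $k$ is active and $W_k=C_2^2h^2$.
- If $G_k=C_2h$, the path from $x_k$ to $x_\tau$ has length at least $(C_2-C_0)h/M$. Hence $\sum_{k\le j<\tau}W_j\ge(C_2-C_0)h^2/M$.

In both cases, (8) gives $\Phi_\tau\le\Phi_k-h^2$. If instead $h\le h_i$, put $\tau=k$, so that $\Phi_\tau\le\Phi_k-h^2+h_i^2$.

Now apply Lemma 5 from time $\tau$ at scale $h_i$. With total conditional probability at least $9/16$, we reach an index $\tau'$ that is resting at scale $h_i$ and satisfies

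$$\Phi_{\tau'}\le\Phi_k-\omega S_k^2+(C_1+1)h_i^2<v-\epsilon_i .$$

By (10), $\Phi_{\tau'}$ is within $\epsilon_i$ of some $v'\in\mathcal V$, and necessarily $v'<v$.

Let $\mathcal B_k$ be the event that $|\Phi_j-v'|\le\epsilon_i$ for some $i\ge i(k)$, some $j\ge k_i$ and some $v'\in\mathcal V$ with $v'<v$. We have shown that $P(\mathcal B_k\mid\mathcal F_k)\ge1/2$ on $\mathcal A_k$. The events $\mathcal B_k$ decrease. On their intersection some $v'<v$ is recurrent, because $\mathcal V$ is finite. Lemma 3(ii) proves the claim.

*Step 2: an upward excursion is very unlikely.* Fix $\delta\in(0,1/2)$ smaller than half the distance between any two distinct elements of $\mathcal V$. For a stopping time $T\ge k_i$, let $\mathcal H(i,T)$ be the event that $T<\infty$, $\Phi_T\le v+\epsilon_{i-1}$, and there is $l>T$ such that

- $\Phi_l>v+\delta$;
- $v+\epsilon_i<\Phi_j\le v+\delta$ for $T<j<l$;
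- none of $\mathcal A_T,\dots,\mathcal A_{l-1}$ occurs.

We show that there is $\beta>0$ such that, for all large $i$ and uniformly in $T$,

$$P(\mathcal H(i,T))\le e^{-\beta i^2}.\tag{11}$$

Use the scale $h=h_i$, and put $\epsilon=\epsilon_i$ and $E_j=\Psi_j-v+3\epsilon$. For large $i$,

$$\Phi_j-v+2\epsilon\le E_j\le\Phi_j-v+3\epsilon .$$

If $j\ge k_i$, $\Phi_j\le v+\delta$ and $\mathcal A_j$ does not occur, it follows that $\omega S_j^2\le E_j\le1$. Whatever the sample, smoothness of $F$ gives, for a constant $C_3$,

$$E_{j+1}-E_j\le\Delta_j\big(G_j+M\Delta_j/2+\eta\bar\phi^2\Delta_j+\lambda h\big)\le C_3\Delta_j(S_j+h).$$

Since $\epsilon_{i-1}<2\epsilon$ and $h^2\le\epsilon$, there is a constant $C_4\ge2$, independent of $i$ and $\delta$, with the following two properties.

(a) If $T<\infty$, $\Phi_T\le v+\epsilon_{i-1}$ and $\mathcal A_T$ does not occur, then $E_{T+1}\le C_4\epsilon$.

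(b) Call $j\ge k_i$ *interior* if $v+\epsilon<\Phi_j\le v+\delta$ and $\mathcal A_j$ does not occur. At an interior index we have $E_j\ge3\epsilon$, and
$$E_{j+1}\le E_j+C_4\Delta_j,\qquad E_{j+1}\le C_4E_j .$$

Every interior index is active, by (10) and the choice of $\delta$. Put $u=\lfloor i/\log C_4\rfloor$, so that $C_4^u\le1/h$, and let $U_j=(E_j)_+^u$.

At a quiet interior index, Lemma 4 gives $E_{j+1}\le E_j-\zeta h\Delta_j$. The right side is nonnegative for large $i$, because $\Delta_j\le\sqrt{E_j/\omega}$ and $h/\sqrt\epsilon\to0$. Therefore

$$U_{j+1}-U_j\le-\zeta h\Delta_jE_j^{u-1}.$$

At a noisy interior index, (b) and the mean value theorem give

$$U_{j+1}-U_j\le u(C_4E_j)^{u-1}C_4\Delta_j\le uh^{-1}\Delta_jE_j^{u-1}.$$

By Lemma 1, an index $j\ge k_i$ is noisy with conditional probability at most $s^2h^4/\zeta^2$. So for large $i$, at every interior index,

$$\mathbb E[U_{j+1}-U_j\mid\mathcal F_j]\le\Delta_jE_j^{u-1}\Big(-\frac{\zeta h}2+\frac{us^2h^3}{\zeta^2}\Big)\le0 .$$

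Start $U_j$ at time $T+1$ on the event in (a), and stop it at the first index that is not interior. The result is a nonnegative supermartingale with initial value at most $(C_4\epsilon)^u$. On $\mathcal H(i,T)$ it exceeds $\delta^u$. The maximal inequality yields

$$P(\mathcal H(i,T))\le(C_4\epsilon_i/\delta)^u .$$

This proves (11) with $\beta=\alpha/(4\log C_4)$.

*Step 3: summation over scales.* Let $T_i$ be the first $j\ge k_{i+1}$ with $\Phi_j\le v+\epsilon_i$. Put

$$\mathcal H_i=\mathcal H(i+1,T_i)\cup\bigcup_{k_i\le j<k_{i+1}}\mathcal H(i,j).$$

By (9) and (11), $\sum_iP(\mathcal H_i)<\infty$. Hence only finitely many $\mathcal H_i$ occur almost surely.

Consider a path in $\Omega_v$ on which only finitely many $\mathcal A_k$ and $\mathcal H_i$ occur. Suppose that $\Phi_l>v+\delta$ for infinitely many $l$. For such a large $l$, let $i$ be the largest integer for which some $j\in[k_i,l)$ has $\Phi_j\le v+\epsilon_i$. Let $j$ be the last such index.

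Since $v$ is recurrent, $i\to\infty$ as $l\to\infty$. In particular, for large $l$, no $\mathcal A_k$ with $k\ge k_i$ occurs. There are two cases.

- If $j<k_{i+1}$, then $\mathcal H(i,j)$ occurs.
- If $j\ge k_{i+1}$, then $T_i\le j<l$. The maximality of $i$ gives $\Phi_k>v+\epsilon_{i+1}$ throughout $[k_{i+1},l)$, so $\mathcal H(i+1,T_i)$ occurs.

In either case the excursion ends at the first subsequent index with value above $v+\delta$. Thus infinitely many $\mathcal H_i$ occur, which is a contradiction.

Letting $\delta\downarrow0$ along a sequence gives $\limsup_k\Phi_k\le v$ almost surely on $\Omega_v$. By Step 1, for large $k$,

$$0\le\omega S_k^2\le\Phi_k-v+2\epsilon_{i(k)}.$$

Hence $S_k\to0$ and $\Phi_k\to v$. Therefore $F(x_k)\to v$. ∎

### A.4. Proposition 2

The oscillation of every $F_k$ is at most $3$. Every successful step is therefore shorter than $B=(3/c)^{1/q}$. Put

$$\Lambda=\max\{\log\phi,\log(1/\theta)\},\qquad \lambda=\frac{\theta}{4\phi\Lambda},\qquad a=\frac\lambda2\min\{\log\phi,\log(1/\theta)\}\le\frac{\theta}{8\phi}.$$

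For a constant $b>0$ chosen below, let $h_k=(b/\sqrt{N_k})^{1/(q-1)}$. This sequence is nonincreasing and $\sum_kh_k^q=\infty$. Hence also $\sum_kh_k=\infty$.

Call $(-1,0)$ the backward direction and the other two the forward directions. We first analyze an iteration under the slope condition

$$g'(y)\le c(ah_k)^{q-1}\quad\text{for all }y\ge y_k-B.\tag{S$_k$}$$

*Successful directions.* The noise cancels along the backward direction. Under (S$_k$), that direction can succeed only if $\Delta_k<ah_k$.

The sample noise at $z_k+t$ can be written as $R_k\sin(\vartheta_k+t)$. Here $R_k=|N_k^{-1}\sum_ne^{\mathrm i\xi_{k,n}}|$, and $\vartheta_k$ is uniform given $\mathcal F_k$. Define

$$\mathcal E_k=\{\sqrt{N_k}\,R_k(|\cos\vartheta_k|-h_0/2)\le2cb\}.$$

For each sample size, $\sqrt{N_k}R_k$ has no atom at zero. As the size grows, its law tends to a Rayleigh law. Also $h_0\le b^{1/(q-1)}$. We may therefore fix $b$ so small that $P(\mathcal E_k\mid\mathcal F_k)\le a/4$ for all $k$, whatever $g$ is.

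Suppose that (S$_k$) holds, $\Delta_k\le h_k$ and $\mathcal E_k$ does not occur. Put $t=\sqrt3\Delta_k/2$. Along the better forward direction, $F_k$ changes by at most

$$\tfrac12c\Delta_kh_k^{q-1}-R_kt(|\cos\vartheta_k|-t/2)<(\tfrac12-\sqrt3)c\Delta_kh_k^{q-1}<-c\Delta_k^q .$$

The iteration is then successful.

*Forward drift.* Let

$$I_k=\Big|\log\frac{\Delta_k}{\theta h_k}\Big|,\qquad I_k'=\Big|\log\frac{\Delta_{k+1}}{\theta h_k}\Big|,\qquad Q_k=y_k-\lambda h_k(1+I_k).$$

Since $h_{k+1}\log(h_k/h_{k+1})\le h_k-h_{k+1}$, we have $h_{k+1}(1+I_{k+1})\le h_k(1+I_k')$. Thus

$$Q_{k+1}-Q_k\ge y_{k+1}-y_k-\lambda h_k(I_k'-I_k).$$

Under (S$_k$), the right side is always at least $-(a+\lambda\Lambda)h_k\ge(a-1)h_k$. Outside $\mathcal E_k$ it is at least $ah_k$, as three cases show.

- If $\Delta_k>h_k$, a failure gives $I_k'-I_k=-\log(1/\theta)$, hence a gain of at least $2ah_k$. A success is forward and gains at least $h_k/2-\lambda\Lambda h_k\ge ah_k$.
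- If $\theta h_k/\phi\le\Delta_k\le h_k$, the iteration is a forward success. It gains at least $\theta h_k/(2\phi)-\lambda\Lambda h_k\ge ah_k$.
- If $\Delta_k<\theta h_k/\phi$, the iteration succeeds and $I_k'-I_k=-\log\phi$. Since $y_{k+1}-y_k\ge-ah_k$, it gains at least $ah_k$.

Hence (S$_k$) implies $Q_{k+1}-Q_k\ge h_k(a-\mathbf 1_{\mathcal E_k})$.

Since $e^t-1\le2t$ on $[0,1]$, the process

$$\exp\Big(\sum_{j<k}\frac{h_j}{h_0}\big(\mathbf 1_{\mathcal E_j}-a/2\big)\Big)$$

is a supermartingale. With probability at least $1-1/e$, it stays below $e$ forever. On this event, (S$_0$), …, (S$_{k-1}$) imply

$$y_k\ge Q_k\ge Y_k:=Q_0-h_0+\frac a2\sum_{j<k}h_j .$$

The deterministic sequence $Y_k$ does not depend on $g$, and it increases to infinity.

*Construction of $g$.* Put $w(y)=c(ah_k)^{q-1}$ on $[Y_k-B,Y_{k+1}-B)$. This function is bounded and nonincreasing. Its integral is a positive multiple of $\sum_kh_k^q$, hence infinite. The function $\tilde w(y)=\int_y^{y+1}w$ is Lipschitz, is at most $w(y)$, and also has infinite integral.

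Set $g=0$ up to $Y_0-B$, and then alternate the following two pieces.

- On an ascent $[y',y'']$, let $g'(y)=\min\{\tilde w(y),\,y-y',\,y''-y\}$. Choose $y''$ so that $g(y'')=1$.
- On the following descent $[y'',y''+B+3]$, let $g'(y)=-\min\{1,\,y-y'',\,y''+B+3-y\}/(B+2)$. This returns $g$ to $0$.

Then $0\le g\le1$, the derivative $g'$ is Lipschitz, and $g'\le w$. So (5) satisfies Assumptions 1 and 2, and $y_k\ge Y_k$ implies (S$_k$).

By induction, with probability at least $1-1/e$, we have $y_k\ge Y_k$ for all $k$. On that event $y_k\to\infty$ with increments smaller than $B$. Every descent contains an interval of length $B+1$ on which $g'=-1/(B+2)$. Hence $G_k=1/(B+2)$ infinitely often. ∎

### A.5. Proposition 3

Choose $A>\liminf_k(\log N_k)^2/\log k$, and put

$$\ell=\lceil8A\rceil,\qquad L=2^\ell(c+3)+c,\qquad \Lambda=c+L^2+2 .$$

In particular, $L\ge2$ and $L^2\ge4c$. The smallest eigenvalue of $\nabla^2F$ is at least $L^2/(L^2+2)\ge1/3$, so $\|x_k\|\le3G_k$.

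Call $k$ *safe* if $G_k<1/12$ and $\Delta_k\le1$. If $G_k<1/12$ for all large $k$, then all late successful steps are shorter than $1/2$, and all large indices are safe. It therefore suffices to prove that unsafe indices occur infinitely often almost surely.

Let $Y_k=\partial_y(F_k-F)(x_k)$. Given $\mathcal F_k$, this is an average of $N_k$ independent copies of $T\cos U$. The second derivative of $F_k$ in $y$ lies in $[L^2-1,L^2+1]$. Consequently, if $\varsigma\in\{-1,1\}$ and $\varsigma\,\partial_yF_k(x_k)<-(\Lambda-1)\Delta_k$, then $\varsigma e_1$ is successful and $-\varsigma e_1$ is not.

*Step 1: the step is often not too small.* For each sample size, $\sqrt{N_k}Y_k$ has a continuous distribution. These distributions converge uniformly to a normal distribution as the size grows. Hence there is $t_0>0$ such that

$$\sup_{b\in\mathbb R}P\big(|b+\sqrt{N_k}Y_k|\le t_0\mid\mathcal F_k\big)\le1/4\quad\text{for all }k .$$

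Put $w_k=t_0/(\Lambda\sqrt{N_k})$. When $\Delta_k\le w_k$, the iteration succeeds with conditional probability at least $3/4$.

Call $k$ *ready* if $\Delta_k\ge w_k/2$, and let $Q_k=(\log_2(w_k/\Delta_k))_+$. Since $w_k$ is nonincreasing, $Q_{k+1}\le Q_k+1$ always. At a successful index that is not ready, $Q_{k+1}\le Q_k-1$.

Let $R_K$ count the ready indices below $K$. The martingale strong law gives

$$0\le Q_K\le R_K-(K-R_K)/2+o(K).$$

Thus $R_K\ge K/3-o(K)$. Almost surely, for all large $K$, the interval $[K/8,K)$ contains at least $K/8$ ready indices.

*Step 2: an escape attempt.* For infinitely many $K$, we have

$$N_j\le n:=\exp\sqrt{A\log(2K+1)}\quad\text{for all }j\le2K .$$

Fix such a large $K$, and let $H=\lceil\log_2(4\Lambda\sqrt n/t_0)\rceil<K$. We claim that, from any ready $k<K$, one of the indices $k,\dots,k+H$ is unsafe with conditional probability at least $K^{-1/2}$.

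After $H$ consecutive successes from a ready index, the step is at least $2$. So it suffices to prescribe, while the indices are safe, events that force success. We use two kinds.

A *push* with sign $\varsigma$ is the event $\varsigma Y_j<-\Lambda$. At a safe index it makes $\varsigma e_1$ successful and $-\varsigma e_1$ unsuccessful. To bound its probability, require that the first observation has $T>2\Lambda N_j$ and $\varsigma\cos(y_j/T+U)<-1/2$. The sum of the other terms is symmetric. Hence

$$P(\varsigma Y_j<-\Lambda\mid\mathcal F_j)\ge\tfrac16(2\Lambda N_j)^{-5}\ge\tfrac16(2\Lambda n)^{-5}.\tag{12}$$

The same bound holds with $1$ in place of $\Lambda$.

A *calm* iteration is one with $Z_j\le c\Delta_j$. By Lemma 1, it has conditional probability at least $3/4$ when $\Delta_j\ge2s/(c\sqrt{N_j})$.

Begin with $j_0$ pushes, where the constant $j_0$ satisfies $2^{j_0}t_0/(2\Lambda)\ge2s/c$. From then on, the lower bound on $\Delta_j$ needed for calm iterations holds, because $N_j\ge N_k$. Put

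$$u_j=y_j-z_j/L,\qquad \varrho_j=|\partial_zF(x_j)|/\Delta_j .$$

The noise does not depend on $z$. So one of $\pm e_2$ is successful exactly when $\varrho_j>c+1$. Along $\pm e_1$, the true change is $L^2(\pm u_j\Delta_j+\Delta_j^2/2)$. The remaining prescriptions are as follows.

- If $\varrho_j>c+1$ or $|u_j|>\Delta_j$, prescribe a calm iteration. It succeeds. In the second case this uses $L^2\ge4c$.
- Otherwise prescribe a push with $\varsigma u_j\le0$. The only successful direction is then $\varsigma e_1$.

After a push of the second type,

$$|u_{j+1}|\le\Delta_{j+1}/2,\qquad \varrho_{j+1}+2\ge(L-c+3)/2>2^{\ell-1}(c+3).$$

At a calm iteration with $|u_j|\le\Delta_j/2$ and $\varrho_j>c+1$, both $\pm e_1$ fail, so the step is along $\pm e_2$. Such a step changes $u$ by $\Delta_j/L$ and $\partial_zF$ by $2\Delta_j$ in absolute value. Therefore

$$|u_{j+1}|\le\Delta_{j+1}/2,\qquad \varrho_{j+1}+2\ge(\varrho_j+2)/2 .$$

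It follows that, after the first $j_0$ pushes, any two pushes are separated by at least $\ell$ calm iterations. The attempt thus uses at most $j_0+1+H/\ell$ pushes.

By successive conditioning, all prescribed events occur with probability at least

$$(3/4)^H\Big(\tfrac16(2\Lambda n)^{-5}\Big)^{j_0+1+H/\ell}=\exp\Big(-\frac{5(\log n)^2}{2\ell\log2}-O(\log n)\Big).$$

Since $\ell\ge8A$ and $5/(16\log2)<1/2$, this is at least $K^{-1/2}$ for large $K$. The claim follows.

*Step 3: repeated attempts.* Let $\tau_1$ be the first ready index at least $K/8$. Let $\tau_{t+1}$ be the first ready index at least $\tau_t+H$. Put $J=\lfloor K/(8H)\rfloor$.

If $[K/8,K)$ contains at least $K/8$ ready indices, then $\tau_J<K$. Applying Step 2 at these stopping times gives

$$P\big(\tau_J<K\text{ and every index in }[K/8,2K]\text{ is safe}\big)\le(1-K^{-1/2})^J .$$

The right side tends to zero along the chosen values of $K$, since $H=O(\sqrt{\log K})$. Together with Step 1, this shows that, for each $k_0$, the event that all $k\ge k_0$ are safe has probability zero. ∎
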